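\documentclass[aps,prb,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bB}{\mathbf B}

\begin{document}

\title{Universal Parametric Correlations at the Hard Edge in Cavities with a Wigner Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the most open transmission channels of a cavity whose Hamiltonian is an $M\times M$ real symmetric or complex Hermitian Wigner matrix plus a bounded deterministic matrix. The two leads may be non-ideal. We assume that each carries a number of channels proportional to $M$, that their couplings are non-degenerate, and that a self-consistent equation has a solution signalling open channels. For any finite set of bounded deterministic perturbations of strength $M^{-1/2}$, we prove that the rescaled transmission eigenvalues converge jointly in law. The limit depends only on the symmetry class and on explicit covariances of the perturbations, which may break time-reversal symmetry. For a perturbation that preserves the symmetry class, it is the hard-edge limit of the Brownian motion postulated by Mac\^edo.
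\end{abstract}
\maketitle

\section{Introduction}

Random matrix theory predicts how the levels of a chaotic system are spaced, and also how they move when the system is perturbed. According to Simons and Altshuler \cite{SA}, this motion obeys a universal law once the mean spacing and the mean square velocity have been scaled out.

In an open cavity the role of the levels is played by the transmission eigenvalues. They cannot exceed one, so their spectrum has a hard edge. Mac\^edo \cite{Mac} proposed that near this edge they move like the levels of a Brownian motion on the chiral $\Omega$-matrices of Slevin and Nagao \cite{SN}, with the square of the perturbation as time. He computed the two-point function in the unitary class and argued that it is a system-independent signature of chaotic scattering. The same function was obtained for chiral Gaussian matrices by supersymmetry \cite{AST}. The model is phenomenological, as are the competing Brownian motions of the $S$-matrix \cite{FP}. A physical perturbation acts on the Hamiltonian, and the transmission eigenvalues depend on it in a highly nonlinear way.

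Some of the static theory has been derived from a Hamiltonian. A Lorentzian Hamiltonian gives the Poisson kernel for $S$ \cite{Br}. Erd\H os, Kr\"uger and Nemish \cite{EKN} found the global density of transmission eigenvalues for a Wigner Hamiltonian with macroscopically many random channels. For matrices whose entries are all independent, the smallest singular values are universal \cite{TV}, and they decorrelate under shifts much larger than $M^{-1/2}$ \cite{CES}. Shifts of order $M^{-1/2}$ are harder to handle, and the proofs of non-Hermitian bulk universality in Ref.~\cite{MO} avoid them by using exact formulas.

In this work we prove Mac\^edo's universality claim in the Hamiltonian model of a cavity \cite{VWZ}, in the orthogonal and unitary classes, for macroscopically many channels and under assumptions (A1)--(A3) below. The entries of the Hamiltonian need not be Gaussian or have a density. The leads and the perturbations are deterministic and have no invariance. We obtain the joint law at any finite number of parameter values, including the crossover caused by a weak magnetic field.

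The proof has three main steps. First, a very small Hermitian Gaussian part of the Hamiltonian can be exchanged for a non-Hermitian one. Second, after the exchange the lowest levels and their vectors are in local equilibrium, in total variation. Third, the effective perturbation of these levels is linear, because it traces a holomorphic curve of constant speed. The last observation is an elementary case of Calabi's rigidity \cite{Cal}. We also use established tools: cumulant expansions \cite{HKR}, resolvent estimates along characteristics \cite{char}, conditioning on distant levels \cite{BEY} and moment matching \cite{GFT}.

Section II states the result and Sec.~III constructs the limit. Sections IV and V contain the resolvent estimates. In Sec.~VI we prove universality for an auxiliary non-Hermitian model, and in Sec.~VII we transfer it to the cavity. Section VIII is a summary.

\section{S-Matrix and the Hamiltonian Model}

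We write $\tr=M^{-1}\Tr$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The symmetry index is $\beta\in\{1,2\}$, and $\epsilon=2-\beta$. Positive constants $c,K$ do not depend on $M$.

\subsection{The Cavity}

The leads are coupled through $W=(W_L,W_R)$, with blocks of sizes $M\times N_L$ and $M\times N_R$. Put $\Gamma_L=W_LW_L^\dagger$, $\Gamma_R=W_RW_R^\dagger$ and $\Lambda=\Gamma_L-\Gamma_R$. At the parameter values $a=0,\dots,d$, the Hamiltonian (measured from the Fermi energy) and the scattering matrix are
\begin{equation}
\mathcal H_a=H+H_0+M^{-1/2}B_a,\qquad
S=1+2iW^\dagger(\mathcal H_a-i\Gamma_L-i\Gamma_R)^{-1}W ,
\end{equation}
where $B_0=0$. As in Ref.~\cite{Mac}, we write the eigenvalues of $S_{RL}^\dagger S_{RL}$ as $1/(1+\nu_{a,j}^2)$, with $\nu_{a,1}\le\nu_{a,2}\le\cdots$. The hard edge is $\nu=0$. Define
\begin{equation}
R=H_0+i\Lambda,\qquad Y_a=H+R+M^{-1/2}B_a .
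\end{equation}
If $Y_a$ is invertible, then
\begin{equation}\label{nu}
\text{the $1/\nu_{a,j}$ are the singular values of }\mathcal K=2W_R^\dagger Y_a^{-1}W_L .
\end{equation}
To see this, let $A=Y_a-2i\Gamma_L$. A null vector of $A$ would be annihilated by $W^\dagger$, hence by $Y_a$, so $A$ is invertible. From $Y_aA^{-1}W_L=W_LS_{LL}$ we get $S_{RL}=i\mathcal KS_{LL}$. Unitarity then gives $S_{LL}S_{LL}^\dagger=(1+\mathcal K^\dagger\mathcal K)^{-1}$.

For a matrix $Y$ and $p=(\zeta,u)\in\mathbb C\times\mathbb R=\mathbb R^3$, let
\begin{equation}
\Omega(Y)=\begin{pmatrix}0&Y\\Y^\dagger&0\end{pmatrix},\quad
[p]=\begin{pmatrix}iu&\zeta\\\bar\zeta&iu\end{pmatrix},\quad
G_Y(p)=(\Omega(Y)-[p])^{-1}\quad(u>0).
\end{equation}
In terms of the blocks of $G=G_Y(p)$, let $m_Y(p)=(\tr G_{21},\im\tr G_{11})$. Our assumptions, for a fixed $\kappa>0$, are the following.

\medskip\noindent
(A1) $H$ is Hermitian, and real if $\beta=1$. Its entries $H_{ij}$, $i\le j$, are independent and centred, with $\E H_{ij}H_{kl}=(\delta_{il}\delta_{jk}+\epsilon\delta_{ik}\delta_{jl})/M$. Each moment of $\sqrt M H_{ij}$ is bounded uniformly.

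\noindent
(A2) $H_0,B_a,W$ are deterministic, with norms at most $1/\kappa$, and $H_0,B_a$ are Hermitian. If $\beta=1$, then $H_0$ and $W$ are real, but the $B_a$ need not be. The numbers $\tr\Gamma_L$, $\tr\Gamma_R$ and $\tr\Lambda^2-(\tr\Lambda)^2$ are at least $\kappa$.

\noindent
(A3) The equation $p=m_R(p)$ has a solution $p_0=(\zeta_0,u_0)$ with $u_0\ge\kappa$.
\medskip

Assumption (A3) makes the density of the $\nu$'s positive at the edge. With
\[
P=\big((R-\zeta_0)(R-\zeta_0)^\dagger+u_0^2\big)^{-1},\qquad
Q=\big((R-\zeta_0)^\dagger(R-\zeta_0)+u_0^2\big)^{-1},
\]
the scale of the levels is set by
\begin{equation}
\rho=2Mu_0\sqrt{\gamma_L\gamma_R},\qquad \gamma_L=\tr\Gamma_LP,\qquad\gamma_R=\tr\Gamma_RQ .
\end{equation}
Let $\Psi(p)=\tr\log((R-\zeta)^\dagger(R-\zeta)+u^2)+\operatorname{Re}\zeta^2-u^2$ and $F_B(p)=\tr(G_R(p)_{21}B)$. The scale of the perturbations is set by the sesquilinear form
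\begin{equation}\label{C}
C(B,B')=u_0^2\tr(PBQB'^\dagger)-\nabla F_B\cdot(\Psi'')^{-1}\nabla\overline{F_{B'}}\,\Big|_{p=p_0}.
\end{equation}
We show in Sec.~IV that the $3\times3$ Hessian $\Psi''$ has a bounded inverse.

As an example, take $H_0=-E$ and orthogonal leads with the same coupling strengths and $N_L+N_R\le(1-c)M$. Define $r>0$ by $\tr(\Lambda^2+r^2)^{-1}=1$. For $|E|<2r$ the solution in (A3) is $p_0=(-E/2,\sqrt{r^2-E^2/4})$. For a typical sample $B$ of an independent Wigner matrix, $C(B,B)=u_0^2+o(1)$.

\subsection{The Result}

Let $\mathsf X=(H'+iH'')/\sqrt2$, where $H',H''$ are independent Gaussian matrices satisfying (A1). Then $\Omega(\mathsf X)$ is the Gaussian $\Omega$-matrix. The singular values $x_1<x_2<\cdots$ of $M\mathsf X$ have the Laguerre density
\begin{equation}\label{lag}
\text{const}\times\prod_jx_je^{-\beta x_j^2/2M}\prod_{i<j}|x_i^2-x_j^2|^\beta .
\end{equation}
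Any finite number of the lowest ones converge jointly in law as $M\to\infty$ \cite{RR}. Call the limits $0<\xi_1<\xi_2<\cdots$.

Independently of $\xi$, let $\Delta_a$ be infinite matrices with centred, jointly Gaussian complex entries such that
\begin{equation}\label{Delta}
\E\,\Delta_{a,ij}\Delta_{b,kl}=0,\qquad
\E\,\Delta_{a,ij}\overline{\Delta_{b,kl}}=C_{ab}\delta_{ik}\delta_{jl}+\tilde C_{ab}\delta_{il}\delta_{jk}.
\end{equation}
Denote the upper left $m\times m$ block of a matrix by a subscript $[m]$, and extend finite matrices and sequences by zeros. We shall see that
\begin{equation}\label{T}
\mathcal T_a=\lim_{m\to\infty}\big((\diag\xi+\Delta_a)_{[m]}\big)^{-1}
\end{equation}
exists in probability in the Hilbert--Schmidt norm and has infinite rank.

\begin{theorem}
Assume (A1)--(A3). Suppose that $C(B_a,B_b)\to C_{ab}$ and $\epsilon\,C(B_a,B_b^T)\to\tilde C_{ab}$, as always holds along a subsequence. Then the sequences $(1/\rho\nu_{a,j})_{j\ge1}$, $a=0,\dots,d$, converge jointly in law in $\ell^2$ to the sequences of singular values of $\mathcal T_0,\dots,\mathcal T_d$. In particular, any finite number of the $\rho\nu_{a,j}$ have a joint limit law that depends only on $\beta$, $C$ and $\tilde C$.
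\end{theorem}

For $\beta=1$, a real perturbation has $\tilde C_{aa}=C_{aa}$. A purely imaginary one, which models a magnetic field, has $\tilde C_{aa}=-C_{aa}$.

\begin{corollary}
Suppose in addition that $\beta=2$, or that $B_1$ is real. Then the joint limit of $(\rho\nu_{0,j})$ and $(\rho\nu_{1,j})$ is the two-time hard-edge limit of the Brownian motion of Ref.~\cite{Mac}. For $\beta=2$ and $C_{11}>0$, the connected density correlator of this limit is
\begin{equation}\label{bessel}
16xx'\int_0^1\!ds\int_1^\infty\!ds'\,ss'J_0(2xs)J_0(2x's)J_0(2xs')J_0(2x's')\,e^{C_{11}(s^2-s'^2)} .
\end{equation}
\end{corollary}

Equation (\ref{bessel}) is Mac\^edo's formula. His phenomenological constants are now given by $\rho_0=2\rho/\pi$ and $\delta\hat u^2=2C_{11}/\pi^2$.

\section{The Limiting Ensemble}

From now on $\mathsf u,\mathsf v$ are Haar distributed on $U(n)$. They are independent if $\beta=2$ and equal if $\beta=1$.

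\begin{lemma}\label{Llim}
Let $n\to\infty$. Let $D=\diag(x_1,\dots,x_n)>0$ and the $n\times n$ matrices $\Sigma_a$ be random and jointly independent of $(\mathsf u,\mathsf v)$. Suppose that $(x_j^{-2})\to(\xi_j^{-2})$ in law in $\ell^1$, and that in probability
\begin{equation}\label{gram}
\|\Sigma_a\|/n\to0,\qquad n^{-2}\Tr\Sigma_a\Sigma_b^\dagger\to C_{ab},\qquad
\epsilon\, n^{-2}\Tr\Sigma_a\bar\Sigma_b\to\tilde C_{ab}.
\end{equation}
Then the limits (\ref{T}) exist and have infinite rank, and the matrices $T_a=(D+\mathsf u\Sigma_a\mathsf v^T)^{-1}$ converge jointly in law to the $\mathcal T_a$ in the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
For a fixed matrix $\Sigma$ and a set $I$ of $k$ indices, the principal minor satisfies
\begin{equation}\label{minor}
\E|\det(\mathsf u\Sigma\mathsf v^T)_I|^2\le k!\,\big(4e^2\|\Sigma\|_2^2/n^2\big)^k .
\end{equation}
Indeed, let $\mathsf g,\mathsf g'$ be independent standard complex Gaussian $k\times n$ matrices. The Cauchy--Binet formula gives $\E|\det\mathsf g\Sigma\mathsf g'^T|^2\le k!\|\Sigma\|_2^{2k}$. With $\mathsf g_\pm=(\mathsf g\pm\mathsf g')/\sqrt2$, holomorphy gives $\det\mathsf g\Sigma\mathsf g^T=2^k\E(\det\mathsf g_+\Sigma\mathsf g_-^T\,|\,\mathsf g)$. The same bound therefore holds for $\mathsf g\Sigma\mathsf g^T$, with a factor $4^k$. Finally, $\mathsf g$ is $(\mathsf{gg}^\dagger)^{1/2}$ times $k$ rows of an independent Haar matrix, and $\E\det\mathsf{gg}^\dagger=n!/(n-k)!\ge(n/e)^k$. This proves (\ref{minor}).

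Condition on $D$ and the $\Sigma_a$. By tightness we may assume that $\|\Sigma_a\|_2\le Kn$ and that $(x_j^{-2})$ lies in a compact subset of $\ell^1$. Put $A=\mathsf u\Sigma_a\mathsf v^T$, let $\mathsf N$ have independent standard complex Gaussian entries, and consider
\[
\Xi=\det\big(1+D^{-1}(A+\mathsf N)\big)=\sum_I\det(A+\mathsf N)_I\prod_{j\in I}x_j^{-1}.
\]
Let $\Xi^m$ be the sum over $I\subset\{1,\dots,m\}$. The law of $A+\mathsf N$ is invariant under the rotations in (\ref{minor}). Diagonal rotations show that the terms are orthogonal, and (\ref{minor}) bounds the mean square of each minor by $K^kk!$. Using $k!=\int_0^\infty s^ke^{-s}ds$, we obtain
\begin{equation}\label{tail}
\E|\Xi-\Xi^m|^2\le\Big(\sum_{j>m}x_j^{-2}\Big)\int_0^\infty Kse^{-s}\prod_j(1+Ks/x_j^2)\,ds\le K\sum_{j>m}x_j^{-2},
\end{equation}
because the integral is bounded on compact subsets of $\ell^1$.

The homogeneous parts of $\Xi$ as a polynomial in $\mathsf N$ are orthogonal. The constant part is $\Xi_0=\det(1+D^{-1}A)$ and the linear part is $\Xi_0\Tr T_a\mathsf N$. Hence (\ref{tail}) also bounds
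\[
\E|\Xi_0-\Xi_0^m|^2+\E\|\Xi_0T_a-\Xi_0^mT_a^m\|_2^2,\qquad T_a^m=((D+A)_{[m]})^{-1}.
\]
The case $m=0$ shows that $\Xi_0$ and $\Xi_0T_a$ are bounded in mean square. Since $A$ and $e^{i\phi}A$ have the same law, Jensen's formula gives $\E\log|\Xi_0|\ge0$, so $\log|\Xi_0|$ is tight. The same holds for $\Xi_0^m$. Therefore $\|T_a-T_a^m\|_2\to0$ in probability as $m\to\infty$, uniformly in $n$.

This applies in particular to $D=(\diag\xi)_{[n]}$ and $A=(\Delta_a)_{[n]}$, whose law is rotation invariant. So the limit (\ref{T}) exists. By Jacobi's identity, $x_1\cdots x_m\,\Xi_0\det(T_a)_{[m]}$ is the analogue of $\Xi_0$ on the indices $j>m$. Its logarithm is tight too, so $\mathcal T_a$ has rank at least $m$ for every $m$.

It remains to let $n\to\infty$ at fixed $m$. The first $m$ rows of $\mathsf u$ and $\mathsf v$ may be replaced by Gaussian rows divided by $\sqrt n$. A real linear combination of entries of the blocks $(\mathsf u\Sigma_a\mathsf v^T)_{[m]}$ then becomes a centred Gaussian quadratic form. By (\ref{gram}), its eigenvalues tend to zero and its variance tends to the value given by (\ref{Delta}). The blocks thus converge to $(\Delta_a)_{[m]}$, independently of $D$.
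\end{proof}

The density (\ref{lag}) is also that of the singular values of $\sqrt M$ times a standard Gaussian $M\times(M+\epsilon)$ matrix, real for $\beta=1$ and complex for $\beta=2$. Delete $m$ rows. Interlacing and the mean of the inverse Wishart matrix give
\begin{equation}\label{lagtail}
\E\sum_{j>m}x_j^{-2}\le1/m .
\end{equation}
Thus $(x_j^{-2})\to(\xi_j^{-2})$ in law in $\ell^1$ for the Laguerre ensemble.

To deduce the Corollary from the Theorem, take an independent copy $\mathsf X'$ of $\mathsf X$ and apply Lemma~\ref{Llim} with $n=M$ and $\Sigma_1=\sqrt{C_{11}M}\,\mathsf X'$. The limit in the Theorem is then also that of $M$ times the singular values of $\mathsf X$ and $\mathsf X+\sqrt{C_{11}/M}\,\mathsf X'$. Up to a factor $\sqrt{1+C_{11}/M}$, these are two positions of the stationary Brownian motion of Ref.~\cite{Mac}. For $\beta=2$ its hard-edge limit is the determinantal process with the extended Bessel kernel \cite{TW}, whose correlator is (\ref{bessel}).

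\section{The Resolvent of the $\Omega$-Matrix}

An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(M^{-k})$ for every $k$. We write $X\prec X'$, or $X=O_\prec(X')$, if $|X|\le M^\delta X'$ w.o.p.\ for every $\delta>0$. All our quantities have polynomially bounded moduli of continuity w.o.p. By a union bound over a net, such estimates therefore hold simultaneously in the spectral parameters, in time and in the strength of a perturbation.

\subsection{Stability}

Let $J(p)=p-m_R(p)$ and $\theta(p)=\tr((R-\zeta)^\dagger(R-\zeta)+u^2)^{-1}$. The last component of $J$ is $u(1-\theta)$, so $\theta(p_0)=1$. We have $\|G_R(p)\|_2^2=2M\theta(p)$ and $[e][e]^\dagger=|e|^2$ for $e\in\mathbb R^3$. The resolvent identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{contr}
|m_R(p)-m_R(p')|\le\sqrt{\theta(p)\theta(p')}\,|p-p'| .
\end{equation}
In the coordinates $(\operatorname{Re}\zeta,\im\zeta,u)$, differentiation gives $\nabla\Psi=2\diag(1,-1,-1)J$.

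Put $G=G_R(p_0)$ and $A=G[e]$. The second derivative along $e$ of the logarithmic term in $\Psi$ is $-\Tr A^2/M$, while $\|A\|_2^2=2M|e|^2$. Hence
\[
\Psi''[e,e]=\frac{\|A-A^\dagger\|_2^2}{2M}\ \text{ for }e=(1,0),\qquad
\Psi''[e,e]=-\frac{\|A+A^\dagger\|_2^2}{2M}\ \text{ for }e=(ie_2,e_3).
\]
Multiply $A\mp A^\dagger$ by the bounded matrices $G^{-1}$ on the left and $(G^\dagger)^{-1}$ on the right. In the first case the off-diagonal blocks of the result are $2iu_0$. In the second case its upper left block is $2e_2(\Lambda-\im\zeta_0)-2e_3u_0$. By (A2) and (A3), both second derivatives have modulus at least $c|e|^2$. The symmetric part of $J'(p_0)$ is therefore at least $c$, and $\Psi''$ has a bounded inverse.

Now form $J$ with any $R'$ such that $\|R'-R\|\le c_0$, where $c_0$ is small. On a ball $\mathcal B$ of fixed radius about $p_0$ we have $|J(p)-J(p')|\ge c|p-p'|$. For $q=(z,\eta)$ with $|z|,|\eta|\le c_0$, the equation $J(p)=q$ has a solution $p(R',q)$ in the concentric ball of half the radius. This solution is smooth, with bounded derivatives. Implicit differentiation of $\nabla\Psi=0$ turns (\ref{C}) into
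\begin{equation}\label{C2}
C(B,B)=\partial_{\bar w}\tr\big(G_{R+wB}(p(R+wB,0))_{21}B\big)\big|_{w=0}.
\end{equation}

\subsection{A Weak Local Law}

\begin{lemma}\label{Llocal}
Let the pairs $(X_{ij},X_{ji})$, $i\le j$, be independent and centred, with moment bounds as in (A1). Suppose that $\E X_{ij}\bar X_{kl}=\chi\,\E H_{ij}\bar H_{kl}$ and $\E X_{ij}X_{kl}=\chi'\,\E H_{ij}H_{kl}$, where $\chi,\chi'$ are real and $\hat\chi=|\chi-1|+|\chi'-1|\le M^{-c}$. Let $R',q$ be as above, $G=G_{X+R'}(q)$, and let $x,y$ be deterministic unit vectors. Then, for every fixed $\omega>0$,
\begin{equation}\label{local}
\big\langle x,\big(G-G_{R'}(p(R',q))\big)y\big\rangle\prec(M\eta)^{-1/6}+\hat\chi\qquad(\eta\ge M^{-1+\omega}).
\end{equation}
Moreover, $\langle x,Gy\rangle\prec1$ for $\eta\ge c/M$.
\end{lemma}

\begin{proof}
Write $m_{X+R'}(q)=(b,v)$, $\hat m=(\chi'b,\chi v)$ and $\hat p=q+\hat m$. Then
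\begin{equation}\label{sc}
G=G_{R'}(\hat p)(1-\mathcal D),\qquad
\mathcal D=(\Omega(X)+[\hat m])G=1-(\Omega(R')-[\hat p])G .
\end{equation}
Suppose that $\langle x,Gy\rangle\prec M^\delta$ for all $x,y$, where $\delta$ is small compared with $\omega$. Since $\im G=\eta G^\dagger G$, we have $\|Gy\|^2\prec M^\delta/\eta$. We claim that
\begin{equation}\label{Dbound}
\mathsf d:=\langle x,\mathcal Dy\rangle\prec\psi:=M^{K\delta}(M\eta)^{-1/6}.
\end{equation}

Apply the cumulant expansion \cite{HKR} to $\E\langle x,\Omega(X)Gy\rangle\mathsf d^{k-1}\bar{\mathsf d}^k$. In the following bounds we omit a factor $M^{K\delta}$ for each order of the cumulant. There are three kinds of terms.

(i) The second cumulants with the derivative on $G$ cancel $[\hat m]G$. For $\beta=1$ they leave $M^{-1}$ times scalar products of two vectors of norm $O_\prec(\eta^{-1/2})$, which is $O_\prec(1/M\eta)$.

(ii) By the last expression in (\ref{sc}), the differential of $\mathsf d$ is $\Tr(L\,d\Omega)$. Here $L$ is a combination of matrices $Gy'x'^\dagger G$ and $M^{-1}GEG$, with $x',y',E$ bounded and deterministic. Both $L$ and $L^\dagger$ send a deterministic unit vector to one of norm $O_\prec(\eta^{-1/2})$. Contracting with the covariance of $X$ therefore bounds the remaining second-order terms by $O_\prec(1/M\eta)|\mathsf d|^{2k-2}$.

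(iii) All derivatives of $\mathsf d$ in one pair of entries are $O_\prec(1)$. Every derivative of $(Gy)_j$ in the pair $(i,j)$ contains a factor $(Gy)_{j'}$ with $j'\equiv i$ or $j$ modulo $M$, and $\sum_{ij}|x_i||(Gy)_{j'}|\prec M\eta^{-1/2}$. The cumulants of order $l+1\ge3$ thus contribute at most $M^{-(l-2)/2}(M\eta)^{-1/2}\le(M\eta)^{-(l+1)/6}$ times powers $|\mathsf d|^{2k-1-r}$ with $r\le l$.

The remainder is negligible at high order, because the a priori bound survives a change of one pair by $M^{-1/3}$, by a resolvent expansion. So $\E|\mathsf d|^{2k}\prec\sum_{r=1}^{2k}\psi^r\E|\mathsf d|^{2k-r}$, and Young's inequality proves (\ref{Dbound}).

Whenever $\hat p$ is bounded and its last component is bounded below, (\ref{sc}) and (\ref{Dbound}) give $J(\hat p)=q+O_\prec(\psi+\hat\chi)$. At $\eta=c_0$ these conditions and the a priori bound are trivial. The last component then gives $\theta(\hat p)<1$ and $\theta(p(R',q))\le1-c$, so $\hat p-p(R',q)\to0$ by (\ref{contr}). As $\eta$ decreases, $\hat p$ moves continuously. It cannot leave $\mathcal B$, since inside $\mathcal B$ the equation forces $\hat p-p(R',q)\prec\psi+\hat\chi$. By (\ref{sc}) we then have $\langle x,Gy\rangle\prec1$.

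Finally, $\eta\im G$ increases with $\eta$, and $|\partial_\eta\langle x,Gy\rangle|\le\|Gx\|\|Gy\|$. The bound $O_\prec(1)$ at $\eta$ thus gives $O_\prec(\eta/\eta')$ at $\eta'<\eta$. We can therefore reach $M^{-1+\omega}$ in finitely many steps of ratio $M^{-\delta}$. Repeating the argument with $\delta=0$ gives (\ref{local}). The last assertion follows from the same monotonicity, since $\omega$ is arbitrary.
\end{proof}

The bound (\ref{Dbound}) also applies to $\mathsf X$, with $R'=z=0$, $\chi=1$ and $\chi'=0$. There (\ref{sc}) reads $-i(\eta+v)G=1-\mathcal D$, and the same induction gives
\begin{equation}\label{localX}
v(\eta+v)=1+O_\prec((M\eta)^{-1/6}).
\end{equation}

\section{Brownian Motion along Characteristics}

Fix the scales
\begin{equation}
t_1=M^{-1/100},\qquad t_2=M^{-1+1/4000},\qquad n=\lfloor M^{1/100000}\rfloor .
\end{equation}
Form a Hermitian matrix $H^\flat$ by multiplying each $H_{ij}$, $i\le j$, by an independent copy of a variable $\alpha$. Here $\alpha=1$ with probability $1-t_1$, $\alpha=k$ with probability $t_1/k^2$, and $\alpha=0$ otherwise. We choose $k\approx5/2$ so that $\E\alpha^3=(1-t_1)^{-3/2}$. Then $\E\alpha^2=1$ and $\E\alpha^4=1+O(t_1)$.

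Let $H'_\tau,H''_\tau$ be independent Hermitian Brownian motions with the covariance (A1) at unit time. For $\vartheta\in[0,1]$ define
\begin{equation}
Y(\tau)=R+\sqrt{1-t_1}\,H^\flat+\int_0^\tau\Big(\sqrt{\tfrac{1+\vartheta_s}2}\,dH'_s+i\sqrt{\tfrac{1-\vartheta_s}2}\,dH''_s\Big),\qquad Y^\vartheta=Y(t_1),
\end{equation}
where $\vartheta_s=1$ for $s\le t_1-t_2$ and $\vartheta_s=\vartheta$ afterwards. Thus $Y^1-R$ is a Wigner matrix, while $Y^0$ contains an independent copy of $\sqrt{t_2}\,\mathsf X$.

The response to a perturbation $B$, at a spectral parameter $q=(z,\eta)$, is measured by
\begin{equation}
V=M^{-1/2}(\im G)^{1/2}\,\bB\,(\im G)^{1/2},\qquad\bB=\begin{pmatrix}0&B\\0&0\end{pmatrix}.
\end{equation}
Write $\langle A\rangle$ for the $2\times2$ matrix of normalized block traces of $A$, and set
\[
g=\Tr VV^\dagger,\qquad f=\Tr(VV^\dagger)^2,\qquad h=\langle G\bB G\rangle,\qquad F=\tr G_{21}B .
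\]
The two diagonal entries of $h$ are equal, so $|h|$ is comparable to $|\nabla_qF|$. Since $G$ is normal, $G=\eta^{-1/2}(\im G)^{1/2}U$ with a commuting unitary $U$. Hence
\begin{equation}\label{GBG}
G\bB G=\sqrt M\,\eta^{-1}\,UVU .
\end{equation}
The chiral symmetry $G^\dagger=-\Sigma_zG\Sigma_z$, where $\Sigma_z=\diag(1,-1)$, shows that replacing either $G$ in $h$ by $G^\dagger$ only changes signs of entries.

Let $\eta_*\asymp M^{-1+\omega}$ with $0<\omega\le1/2$, and let $\lambda=M^{-\omega/200}$. We follow the resolvent of $Y(\tau)$, or of $Y(\tau)$ plus a deterministic matrix of norm $O(M^{-1/2})$, along
\[
q(\tau)=\Big(\zeta_0\int_\tau^{t_1}\vartheta_s\,ds,\ \eta_*+u_0(t_1-\tau)\Big).
\]

\begin{lemma}\label{Lflow}
Let $\ell=t_1-\tau_0\ge\eta_*$, and let $B$ be measurable at time $\tau_0$. Suppose that w.o.p.\ $g(\tau_0)\le K$ and $|h(\tau_0)|\le h_0$, where $h_0^2\ell\le K$. Then
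\[
|g(t_1)-g(\tau_0)|\le Kh_0^2\ell+O_\prec(\lambda),\qquad f(t_1)\le f(\tau_0)+O_\prec(\lambda),
\]
uniformly in $\vartheta$.
\end{lemma}

\begin{proof}
Lemma~\ref{Llocal} gives $m-p_0\prec(M\eta)^{-1/6}+t_1$ within distance $\eta/2$ of the path, where $m=(b,v)$. In particular $\|G\|_2^2\le KM/\eta$, so the second derivatives of $m$ are $O(\eta^{-2})$. Finite differences then give $|m-p_0|+\eta|\nabla m|\le\lambda$ w.o.p.

It\^o's formula reads
\begin{equation}\label{ito}
dG=-G\,d\Omega\,G+G\mathcal EG\,d\tau,\qquad
\mathcal E=\big[(\vartheta_\tau(b-\zeta_0),\,v-u_0)\big]+\epsilon\tilde G/M .
\end{equation}
The blocks of $\tilde G$ are transposed blocks of $G$, with factors $1$ or $\vartheta_\tau$. Thus $\|\mathcal E\|\le K\lambda$. The noise obeys
\begin{equation}\label{rules}
|\Tr A\,d\Omega|^2\le\frac KM\|A\|_2^2\,d\tau,\quad
|\Tr d\Omega\,A\,d\Omega\,A'|\le K\Big(M|\langle A\rangle||\langle A'\rangle|+\frac{\|A\|_2\|A'\|_2}M\Big)d\tau .
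\end{equation}
Stop the process if $g$ reaches $\log M$ or the bounds on $m$ fail. Martingales will be estimated by the Burkholder--Davis--Gundy inequality.

Let $\partial$ be a derivative in $q$. By (\ref{ito}),
\[
M\,d(\partial F)=-\Tr\big(d\Omega\,\partial(G\bB G)\big)+\Tr\big(\mathcal E\,\partial(G\bB G)+\partial\mathcal E\,G\bB G\big)d\tau .
\]
Equation (\ref{GBG}) gives $\|\partial(G\bB G)\|_2\prec\sqrt M\eta^{-2}$ and $\|\partial(G\bB G)\|_1\prec M\eta^{-3/2}$. The scalar part of $\partial\mathcal E$ contributes at most $K\lambda|h|/\eta$ to the drift of $\partial F$. Its transposed part contributes $O_\prec(\eta^{-3/2}/M\eta)$. The whole drift is therefore $O_\prec(\lambda|h|/\eta+\lambda\eta^{-3/2})$, and the martingale is $O_\prec(M^{-1}\eta^{-3/2})$. Since $d\eta=-u_0d\tau$, Gronwall's inequality yields
\begin{equation}\label{h}
|h|\le Kh_0+O_\prec(\lambda\eta^{-1/2})\prec\eta^{-1/2}.
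\end{equation}

Next, (\ref{ito}) can be written as
\[
d\im G=\eta^{-1}(\im G)^{1/2}\,\im\big(U(\mathcal E\,d\tau-d\Omega)U\big)\,(\im G)^{1/2}.
\]
The first-order terms in $dg$ and $df$ thus have drift $O_\prec(\lambda/\eta)$ and quadratic variation rate $O_\prec(1/M\eta^2)$. By (\ref{GBG}) and (\ref{rules}), the cross variation in $dg$ is at most $K|h|^2+Kg/M\eta^2$.

The cross variations in $df$ have the form $\eta^{-2}\Tr d\Omega A\,d\Omega A'$. Up to factors $U^{\pm1}$ on both sides and the exchange $V\leftrightarrow V^\dagger$, the pair $(A,A')$ is $(VV^\dagger,VV^\dagger)$ or $(V,V^\dagger VV^\dagger)$. Use (\ref{GBG}) for the block traces of the single $V$, and the trace norm for the others. This gives the bound $K\eta^{-2}(g^2/M+\eta|h|g^{3/2}/\sqrt M)\prec\lambda/\eta$.

Integrating with the help of (\ref{h}) proves both estimates up to the stopping time. The first one shows that w.o.p.\ the process is not stopped.
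\end{proof}

\begin{lemma}\label{Lspeed}
Let $B$ be bounded and deterministic, and let $V(w)$ be formed from $Y^\vartheta+wB/\sqrt M$ at $q=(0,\eta_*)$. Then w.o.p., uniformly in $\vartheta$ and in complex $|w|\le2$,
\[
\|V(w)\|_2^2=C(B,B)+o(1),\qquad\|V(w)\|\le M^{-\omega/1000}.
\]
\end{lemma}

\begin{proof}
At $\tau=0$ we have $\eta\asymp t_1$. Add $w'B$ to the matrix and regard $F$ as a function of $(q,w')$, so that $g=\partial_{\bar w'}F$. Divide the matrix by $\sqrt{1-t_1}$ and apply Lemma~\ref{Llocal} with $\hat\chi=0$. It shows that $F$ is within $O_\prec(M^{-1/7})$ of a deterministic function with bounded derivatives. The second derivatives of $F$ are $O(t_1^{-3})$, so the first derivatives of the two functions differ by $O_\prec(M^{-1/14}t_1^{-3/2})$. Hence $|h(0)|\le K$, and $g(0)=C(B,B)+o(1)$ by (\ref{C2}). Also $f(0)\le K/Mt_1^2$. Now apply Lemma~\ref{Lflow} and use $\|V\|^4\le f$.
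\end{proof}

\section{Universal Correlations at the Hard Edge}

In this section $Y=Y^0$. Let $x_1\le x_2\le\cdots$ be the singular values of $Mu_0Y$, with left and right singular vectors $l_j,r_j$. For $\beta=1$ the matrix is symmetric and we take $r_j=\bar l_j$. Put $\mathcal L=(l_1,\dots,l_n)$, $\mathcal R=(r_1,\dots,r_n)$ and $D=\diag(x_1,\dots,x_n)$.

Apply (\ref{local}) at $\eta=s/Mu_0$. W.o.p., uniformly for $\sqrt n\le s\le n^5$,
\[
\sum_j\frac s{x_j^2+s^2}\to1,\qquad\sum_j\frac{s\,\langle r_j,\Gamma_Rr_j\rangle}{x_j^2+s^2}\to\gamma_R,\qquad
\sum_j\frac{s\,\langle l_j,\Gamma_Ll_j\rangle}{x_j^2+s^2}\to\gamma_L .
\]
We use the continuity theorem for Stieltjes transforms after dividing the $x_j$ by any number between $n$ and $n^4$. This gives
\begin{gather}
x_k=\tfrac\pi2k(1+o(1))\quad(n\le k\le n^4),\qquad\sum_{k>n^4}x_k^{-2}\le Kn^{-4},\label{count}\\
n^{-1}\Tr\mathcal R^\dagger\Gamma_R\mathcal R\to\gamma_R,\qquad n^{-1}\Tr\mathcal L^\dagger\Gamma_L\mathcal L\to\gamma_L .\label{weights}
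\end{gather}

\subsection{Local Equilibrium}

Split $Y=y+Y_>$, where $y=\mathcal LD\mathcal R^\dagger/Mu_0$. Let $Y^\flat=Y(t_1-t_2)$. Given $Y^\flat$, the matrix $Y$ has a density proportional to $\exp(-\beta M\|Y-Y^\flat\|_2^2/2t_2)$, on the complex symmetric matrices if $\beta=1$ and on all matrices if $\beta=2$.

Condition also on $Y_>$. Under Lebesgue measure we would have $\mathcal L=\mathcal L_0\mathsf u^\dagger$ and $\mathcal R=\mathcal R_0\mathsf v^T$, with frames $\mathcal L_0,\mathcal R_0$ determined by $Y_>$. The matrix $D$ would be independent of $(\mathsf u,\mathsf v)$, with density proportional to
\begin{equation}\label{dlr}
\prod_{j\le n}x_j\prod_{i<j\le n}(x_j^2-x_i^2)_+^\beta\prod_{j\le n<k}(1-x_j^2/x_k^2)_+^\beta .
\end{equation}
The Gaussian density multiplies this law by a factor whose logarithm is bounded in modulus by
\begin{equation}\label{tilt}
\frac M{t_2}\Big(\|y\|_2^2+2\|y\|_2\,\|\mathcal L_0^\dagger Y^\flat\mathcal R_0\|_2\Big).
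\end{equation}

To estimate it, apply Lemma~\ref{Lflow} with $\tau_0=t_1-t_2$, $\eta_*=n/Mu_0$ and $B=Y^\flat/\sqrt{t_2}$. At time $\tau_0$ we have $z=0$ and $\eta\asymp t_2$. The identities $G_{21}Y^\flat=1+i\eta G_{22}$ and $G_{11}Y^\flat=i\eta G_{12}$ give $|h(\tau_0)|\le K/\sqrt{t_2}$, and $g(\tau_0)\le\eta v/t_2\le K$. So $g(t_1)\le K$ w.o.p. Since $\im G\ge c/\eta_*$ on the lowest $n$ levels, it follows that
\[
\|\mathcal L_0^\dagger Y^\flat\mathcal R_0\|_2\le Kn\sqrt{t_2/M}.
\]
This event and $\{x_{n+1}\le Kn\}$ depend only on $(Y^\flat,Y_>)$. On them, every admissible $y$ has $\|y\|_2\le Kn^{3/2}/M$, and (\ref{tilt}) is at most $Kn^{5/2}(Mt_2)^{-1/2}\to0$.

Up to an error $o(1)$ in total variation, we may therefore assume that the frames are Haar rotated and that $D$ has the conditional law (\ref{dlr}). This has three consequences.

\emph{The levels.} By (\ref{count}), the factors with $k>n^4$ in (\ref{dlr}) multiply to $1-O(1/n)$ and can be dropped. Call the resulting law $\mu_{\mathbf b}$, where $\mathbf b=(x_k)_{n<k\le n^4}$. Dilating $\mathbf b$ dilates $\mu_{\mathbf b}$. Its density is log-supermodular, since $\partial_i\partial_j\log(x_j^2-x_i^2)>0$. Under such a density, increasing functions are positively correlated \cite{KR}. If $\mathbf b\le\mathbf b'$, then $d\mu_{\mathbf b}/d\mu_{\mathbf b'}$ is decreasing, so $\mu_{\mathbf b}$ is stochastically smaller than $\mu_{\mathbf b'}$.

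Hence, up to $o(1)$ in total variation, the law of $D$ lies between the dilations by $1\pm o(1)$ of the single law with $b_k=\pi k/2$. The same is true of the lowest $n$ Laguerre levels. Indeed, they obey (\ref{count}) by (\ref{localX}), and their Gaussian weight in (\ref{lag}) is $1-O(n^3/M)$. Comparing the two ensembles on monotone functions, including the tails in (\ref{lagtail}), we obtain
\begin{equation}\label{static}
(x_j^{-2})_{j\le n}\to(\xi_j^{-2})\quad\text{in law in }\ell^1 .
\end{equation}

\emph{The leads.} By (\ref{weights}) and the law of large numbers for Haar vectors, for fixed $i,j$ and in probability,
\begin{equation}\label{que}
\langle r_i,\Gamma_Rr_j\rangle\to\gamma_R\delta_{ij},\qquad\langle l_i,\Gamma_Ll_j\rangle\to\gamma_L\delta_{ij}.
\end{equation}

\emph{The perturbation.} For a bounded deterministic $B$, let $\hat B_{jk}=u_0\sqrt M\langle l_j,Br_k\rangle$. We claim that, in probability,
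\begin{equation}\label{var}
n^{-2}\|\hat B_{[n]}\|_2^2=C(B,B)+o(1).
\end{equation}
By Lemma~\ref{Lspeed}, the quantity
\[
g_s=\sum_{j,k}\frac{s^2|\hat B_{jk}|^2}{(x_j^2+s^2)(x_k^2+s^2)}
\]
equals $C(B,B)+o(1)$ for $s=n$ and for $s=n/L$, with $L$ fixed. Rotating the frames changes $g_n$ by at most a constant factor, and $g_{n/L}\le L^2g_n$. By bounded convergence, the average of $g_{n/L}$ over $(\mathsf u,\mathsf v)$ is $C(B,B)+o(1)$ in probability.

In this average, $|\hat B_{jk}|^2$ with $j,k\le n$ is replaced by $(1+O(1/n)+O(\delta_{jk}))n^{-2}\|\hat B_{[n]}\|_2^2$. Also, $\sum_{j\le n}s/(x_j^2+s^2)=1-O(1/L)+o(1)$. If only one index is at most $n$, then $|\hat B_{jk}|^2$ is replaced by its mean over that index, and these terms add up to at most $Kg_n/L$. The terms with $j,k>n$ give at most $Kg_n/L^2$. Letting $L\to\infty$ proves (\ref{var}).

\subsection{Linearity of the Effective Perturbation}

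Fix $B=B_a$ and $\eta=n/Mu_0$, and identify $V(w)$ with its nonzero block. In the singular bases, $Y/\eta=\tan\Theta$ is diagonal. Put $\mathsf c=\cos\Theta$ and $\mathsf s=\sin\Theta$. For small $w$, the unitary matrix $\big(\begin{smallmatrix}\mathsf c&\mathsf s\\-\mathsf s&\mathsf c\end{smallmatrix}\big)$ maps the graph of $(Y+wB/\sqrt M)/\eta$ onto the graph of a rational matrix function $Z(w)$, and
\begin{equation}\label{Z}
\frac{Y+wB/\sqrt M}\eta=(\mathsf s+\mathsf cZ)(\mathsf c-\mathsf sZ)^{-1},\qquad Z(0)=0,\qquad Z'(0)=V(0).
\end{equation}

The derivative of a moving subspace is a map from the subspace to its orthogonal complement. Computing it in both coordinate systems shows that
\[
(1+ZZ^\dagger)^{-1/2}Z'(1+Z^\dagger Z)^{-1/2}\quad\text{and}\quad V(w)
\]
have the same singular values. By Lemma~\ref{Lspeed}, $\|Z'\|\le o(1)(1+\|Z\|^2)$. Integrating along rays, we find that $Z$ has no pole in $|w|\le2$ and that $\|Z\|=o(1)$ there. Consequently $\|Z'(w)\|_2^2=C(B,B)+o(1)$ throughout the disc.

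Parseval's identity on $|w|=2$ now shows that the non-constant Taylor coefficients of $Z'$ are negligible. Thus
\begin{equation}\label{linear}
\|Z(1)-V(0)\|_2=o(1),\qquad\|Z(1)\|=o(1),\qquad\|Z(1)\|_2\le K .
\end{equation}

We use this to eliminate the upper levels. Set $w=1$, $A=\mathsf s+\mathsf cZ$ and $A'=\mathsf c-\mathsf sZ$, and label the first $n$ indices by $<$ and the others by $>$. By (\ref{count}), $\mathsf c_<$ and $\mathsf s_>$ have bounded inverses, and so has $A_{>>}$. Let $\mathcal I$ be the $M\times n$ matrix with blocks $1$ and $-A_{>>}^{-1}A_{><}$. Write $o_2(1)$ for a matrix that is small in $\|\cdot\|_2$, and $o(1)$ for one that is small in $\|\cdot\|$. Terms of second order in $Z$ are $o_2(1)$, so
\[
A\mathcal I=\begin{pmatrix}A_*\\0\end{pmatrix},\quad A'\mathcal I=\begin{pmatrix}A'_*\\o(1)\end{pmatrix},\qquad
\begin{aligned}A_*&=\mathsf s_<+\mathsf c_<Z_{<<}+o_2(1),\\A'_*&=\mathsf c_<-\mathsf s_<Z_{<<}+o_2(1).\end{aligned}
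\]
Since $A'_*$ is invertible, the $>>$ block of $AA'^{-1}$ is invertible, and its Schur complement is
\[
A_*A_*'^{-1}=\tan\Theta_<+\mathsf c_<^{-1}Z_{<<}\mathsf c_<^{-1}+o_2(1).
\]
Multiply by $n$ and use (\ref{linear}). The Schur complement of $Mu_0(Y+B_a/\sqrt M)$ on the lowest $n$ levels is then $D+\Sigma_a$, where
\begin{equation}\label{Sigma}
\|\Sigma_a\|=o(n),\qquad\|\Sigma_a-(\hat B_a)_{[n]}\|_2=o(n).
\end{equation}

By the definition of a Schur complement, $\Sigma_a=\mathsf u\Sigma_a^0\mathsf v^T$ with $\Sigma^0_a$ a function of $Y_>$ alone. For $\beta=1$, transposing $B$ transposes $\hat B$. Polarization of (\ref{var}), together with (\ref{Sigma}), therefore gives (\ref{gram}). By (\ref{static}) and Lemma~\ref{Llim}, the matrices $T_a=(D+\Sigma_a)^{-1}$ converge jointly in law to the $\mathcal T_a$.

Finally, block inversion of $A$ gives
\[
A'A^{-1}=\begin{pmatrix}1\\o(1)\end{pmatrix}nT_a\begin{pmatrix}1&o(1)\end{pmatrix}+A'\diag(0,A_{>>}^{-1}).
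\]
The last term has Hilbert--Schmidt norm at most $K(\|\mathsf c\|_2+\|Z\|_2)\le K\sqrt n$. We have proved that, in probability,
\begin{equation}\label{main0}
\frac1{Mu_0}\big(Y^0+B_a/\sqrt M\big)^{-1}=\mathcal R\,T_a\,\mathcal L^\dagger+o_2(1).
\end{equation}

\section{Return to the Hermitian Hamiltonian}

Let $Y$ be $Y^\vartheta$ or $H+R$. For fixed $s>0$, let $G$ be the resolvent of $\Omega(Y+B_a/\sqrt M)$ at $q=(0,s/Mu_0)$, and let $x_{a,j}$ be the singular values of $Mu_0(Y+B_a/\sqrt M)$. We consider the observables
\begin{equation}\label{obs}
\mathcal N_a(s)=\sum_j\frac s{x_{a,j}^2+s^2},\qquad
\Tr\big(\mathcal K_a(s)^\dagger\mathcal K_a(s)\big)^k\ \ (k\ge1),\qquad\mathcal K_a(s)=\frac2\rho W_R^\dagger G_{21}W_L .
\end{equation}
If $T$ is the inverse of $Mu_0(Y+B_a/\sqrt M)$, then $G_{21}/Mu_0=T(1+s^2T^\dagger T)^{-1}$. This map is Lipschitz on bounded sets in $\|\cdot\|_2$. Approximate $T_a$ by a finite block and use (\ref{que}) and (\ref{main0}). For $Y=Y^0$, the singular values of $\mathcal K_a(s)$ then converge in $\ell^2$ to those of $\mathcal T_a(1+s^2\mathcal T_a^\dagger\mathcal T_a)^{-1}$, and all the observables (\ref{obs}) converge jointly in law.

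Let $\Phi$ be a smooth function, with bounded derivatives, of finitely many of them. We show that $\E\Phi$ has the same limit for $Y^0$, $Y^1$ and $H+R$. Each observable has the form $M^{-k}\Tr(GA_1\cdots GA_k)$ with $k\ge1$ and bounded deterministic $A_i$. Its derivatives in the entries of $Y$ are sums of products of entries of chains
\[
\mathcal C=M^{-j}\,GA_1G\cdots A_jG ,
\]
where the lengths $j$ in each product add up to $k$. Lemma~\ref{Llocal} and $\im G=\eta G^\dagger G$ imply
\begin{equation}\label{chains}
\mathcal C_{ii'}\prec1,\qquad\|\mathcal C\|_2\prec M,\qquad\|\mathcal C\|_1\prec M\ \text{ if }j\ge1 .
\end{equation}
All these quantities also have deterministic polynomial bounds, so we may take expectations.

\subsection{From Non-Hermitian to Hermitian Noise}

The two kinds of noise act alike because the low left and right singular spaces are nearly orthogonal. Let $\Pi_B^L$ and $\Pi_B^R$ project onto the left and right singular vectors of $Y^\vartheta+B/\sqrt M$ with singular value at most $M^{-1/2}$. For bounded deterministic $B,B'$ we have, w.o.p.,
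\begin{equation}\label{orth}
\|\Pi_B^L\Pi_{B'}^R\|\le KM^{-1/2000}.
\end{equation}
To prove this, take $\eta=M^{-1/2}$ and write $\eta\im G=\diag(E_B^L,E_B^R)$. Along $wB$, $0\le w\le1$, the derivative of this matrix has norm at most $2\|V(w)\|$ by (\ref{GBG}). At zero perturbation, $(E_0^L)^{1/2}(E_0^R)^{1/2}$ is the matrix $V(0)$ for $B=1$. Lemma~\ref{Lspeed} with $\omega=1/2$ thus gives $\|E_B^LE_{B'}^R\|\le KM^{-1/2000}$. Since $E\ge1/2$ on the range of the corresponding projection, (\ref{orth}) follows.

Only the covariance $\E Y_{ij}Y_{kl}$ of the Gaussian part, and its conjugate, depend on $\vartheta$. With holomorphic derivatives $\partial_{ij}$ in the entries of $Y$, Gaussian interpolation gives
\[
\frac d{d\vartheta}\E\Phi=\frac{t_2}{2M}\sum_{ij}\E\,(\partial_{ij}\partial_{ji}+\epsilon\partial_{ij}^2)\Phi+\text{c.c.}
\]
The sum is a combination, with bounded coefficients, of
\begin{equation}\label{three}
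\Tr\mathcal C_{21}\mathcal C'_{21},\qquad\epsilon\Tr\mathcal C_{21}\mathcal C_{21}'^T,\qquad\Tr\mathcal C_{21}\,\Tr\mathcal C'_{21}.
\end{equation}
In the last product at least one chain has $j\ge1$.

The part of $G$ on singular values above $M^{-1/2}$ has Hilbert--Schmidt norm $O_\prec(M^{3/4})$, by Lemma~\ref{Llocal}. Hence $\mathcal C_{21}=\Pi^R_{B_a}\mathcal C_{21}\Pi^L_{B_a}$ up to an error $O_\prec(M^{3/4})$ in $\|\cdot\|_2$, and also in $\|\cdot\|_1$ if $j\ge1$. For $\beta=1$ we have $(\Pi_B^L)^T=\Pi^R_{B^T}$. By (\ref{chains}) and (\ref{orth}), each expression in (\ref{three}) is therefore $O_\prec(M^{2-1/2000})$. So $d\,\E\Phi/d\vartheta\prec t_2M^{1-1/2000}=M^{-1/4000}$.

\subsection{Removing the Gaussian Component}

The entries of the Wigner matrices $Y^1-R$ and $H$ have the same moments up to order three. Their fourth moments differ by $O(t_1M^{-2})$. Replace the entries one at a time and expand $\Phi$ to fifth order in the entry being replaced.

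Every intermediate matrix satisfies (A1). By a resolvent expansion, the bound $G_{ii'}\prec1$ persists when that entry is given any value of modulus at most $M^{-1/3}$. The first bound in (\ref{chains}) then persists too, and all derivatives of $\Phi$ are $O_\prec(1)$. The total change of $\E\Phi$ is $O_\prec(t_1+M^{-1/2})$.

The observables (\ref{obs}) thus have the same joint limit for the cavity as for $Y^0$. On decreasing non-negative sequences in $\ell^2$, convergence is equivalent to convergence of all even power sums. So the singular values of the $\mathcal K_a(s)$ converge jointly in law, in $\ell^2$, to those of $\mathcal T_a(1+s^2\mathcal T_a^\dagger\mathcal T_a)^{-1}$.

It remains to let $s\to0$. If $x_{a,1}\le s$, then $\mathcal N_a(s)\ge1/2s$, whereas the limit of $\mathcal N_a(s)$ is at most $s\|\mathcal T_a\|_2^2$. Hence $1/x_{a,1}$ is tight, and $Y_a$ is invertible with probability tending to one. The sum $\sum_jx_{a,j}^{-2}\le(1+x_{a,1}^{-2})\mathcal N_a(1)$ is tight as well, and
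\[
\Big\|\frac2\rho W_R^\dagger Y_a^{-1}W_L-\mathcal K_a(s)\Big\|_2\le Ks^2\Big(\sum_jx_{a,j}^{-2}\Big)^{3/2}.
\]
In view of (\ref{nu}), this completes the proof of the Theorem.

\section{Summary and Conclusions}

We have derived the parametric statistics of the most open channels from the Hamiltonian of a cavity. Under (A1)--(A3), the distribution of the entries has no effect on the limit. The background Hamiltonian, the contacts and the perturbations enter only through $\rho$, $C$ and $\tilde C$. The limit consists of the small singular values of a hard-edge spectrum plus a Gaussian matrix that is linear in the perturbation. At two parameter values within one symmetry class, this is Mac\^edo's Brownian motion, and the linearity explains why its time is the square of the parameter.

The result is convergence in law at finitely many parameter values. We have not treated the symplectic class, or leads with $o(M)$ channels. The theorem also concerns only levels within $O(1/M)$ of the edge. It makes no claim about the hydrodynamic power spectrum formula of Ref.~\cite{Mac}, which involves the whole transmission spectrum.

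\end{document}
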